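\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\td}{\tilde d}
\newcommand{\cR}{\mathcal R}
\newcommand{\Su}{S_{\mathrm{union}}}

\begin{document}

\title{On the Hamming--Lipschitz Bound for the Subdominant (Minmax) Ultrametric: A One-Exchange Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subdominant (minmax) ultrametric records the heights at which single-linkage clustering merges points. Mazumder, Roy and Rathore showed that editing a few dissimilarities can alter this ultrametric only across the cuts of the minimum spanning tree that the edits expose, and they deduced a Hamming--Lipschitz bound. We prove their theorem in full, directly from the definitions and with no intermediate lemma. Given a changed entry, one edge exchange produces an edit that exposes it, and neither ultrametric is ever evaluated. The same inequality limits how far the entry moves, which gives an $\ell_p$ bound for every $p>0$. As complements, we correct the published condition for equality under a tree-edge edit and find the best Hamming--Lipschitz constant that depends only on the unweighted tree.
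\end{abstract}

\tableofcontents

\section{Introduction}

Single-linkage clustering turns a dissimilarity $d$ on a finite set into a dendrogram. The merge heights of this dendrogram form the subdominant, or minmax, ultrametric $u_d$, and they are determined by a \emph{minimum spanning tree} (MST) of $d$~\citep{gower1969}. \citet{carlsson2010} proved that the operator $d\mapsto u_d$ is non-expansive in the Gromov--Hausdorff distance. On a fixed set of points it is also non-expansive in the sup norm; see, for instance, \citet{chowdhury2016}.

Recently, \citet{mazumder2026} asked how many entries of $u_d$ can change when a few entries of $d$ are edited by arbitrary amounts. They attach to each edit a set of \emph{exposed} cuts of the MST $T$. Their main result, Theorem~3.2 of that paper, says that every changed pair is separated by an exposed cut. It follows that
\[
\|u_d-u_{\td}\|_0\le \bar L_T\,\|d-\td\|_0,
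\]
where $\|\cdot\|_0$ counts nonzero entries and $\bar L_T$ depends only on $T$. The purpose of this note is to give a simpler proof of that theorem.

\subsection{The Previous Proof and Motivation}

The only earlier proof we know is the original one. It is elementary, and it shows that an entry is unchanged by computing it twice. First, matching upper and lower bounds give the bottleneck formula for $u_d$ (Lemma~2.3 there). A second pair of bounds then evaluates $u_{\td}$ on the pairs whose tree paths are unaffected (Theorem~3.1(i)--(ii) there). A case analysis converts this into a statement about changed pairs (Theorem~3.1(iii) there). Finally, the affected tree edges are regrouped by edit.

These evaluations can be avoided. Suppose that the entry at $\{i,j\}$ has changed, and name the two dissimilarities $a$ and $b$ so that $u_a(i,j)<u_b(i,j)$. Take a heaviest edge $e$ of the tree path \emph{under $b$}, and let $f$ be an edge at which a path that is optimal \emph{under $a$} crosses the cut of $e$. The definition of the minmax ultrametric alone gives
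\[
a(f)\le u_a(i,j)<u_b(i,j)\le b(e).
\]
Yet the minimality of $T$ says that $d(e)\le d(f)$. So either $e$ was raised or $f$ was lowered below $d(e)$, and in both cases the cut of $e$ is exposed. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{l >{\raggedright\arraybackslash}X >{\raggedright\arraybackslash}X}
\toprule
 & \textbf{\citet{mazumder2026}} & \textbf{This note}\\
\midrule
Results proved beforehand & Bottleneck formula; three-part localization theorem & None\\
Ultrametrics evaluated & Both $u_d$ and $u_{\td}$ & Neither\\
Cut-and-exchange steps & One for $u_d$; another, at each edge of the tree path, for $u_{\td}$ & One, at a single edge\\
Information obtained & Where entries can change & Where, in which direction, and by how much\\
\bottomrule
\end{tabularx}
\caption{Two proofs of the Hamming--Lipschitz bound.}
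\label{tab:compare}
\end{table}

\subsection{Minmax Paths in Combinatorial Optimization}

\citet{hu1961} showed that one optimal spanning tree contains a bottleneck-optimal path for every pair of vertices. The usual proof, reproduced in Appendix~A.1 of \citet{mazumder2026}, deletes a heaviest edge of the tree path, notes that any competing path crosses the resulting cut, and exchanges two edges. The crossing step is also the easy half of the bottleneck duality of \citet{edmonds1970}. Our proof borrows these steps.

\citet{tarjan1982} studied how far a single weight can move before a spanning tree stops being minimum. \citet{ramaswamy2005} treated the same question for bottleneck paths, and \citet{kaymakov2024} did so for many source--target pairs. The last two works follow the optimal tree as one weight changes. Our proof of the main theorem handles all edits together and never refers to the new tree.

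\textbf{Takeaway:} The tools are classical. The simplification comes from choosing the tree edge and the competing path under \emph{different} dissimilarities. With this choice, the argument that ordinarily proves only the preliminary bottleneck formula proves the stability theorem itself.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A direct proof.} We prove the Hamming--Lipschitz theorem at full strength, for every MST, with one edge exchange (Theorem~\ref{thm:main}).
\item \textbf{What else does the inequality give?} The localization theorem of \citet{mazumder2026} becomes a consequence (Corollary~\ref{cor:local}). So does a family of $\ell_p$ bounds that joins the Hamming bound to the sup-norm bound (Corollary~\ref{cor:lp}).
\item \textbf{When is the bound attained?} We correct the published equality condition for tree-edge edits and determine the best tree-only constant (Theorem~\ref{thm:sharp}).
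\end{itemize}

\emph{Appendix~\ref{app:main} contains the entire proof of the main theorem. Appendix~\ref{app:rest} proves the remaining statements, none of which is needed for it.}

\section{Notation and Preliminaries}

Let $V$ be a set of $n\ge2$ points. We regard the unordered pairs in $\binom V2$ as the edges of the complete graph on $V$. A \emph{dissimilarity} is any function $d:\binom V2\to\mathbb R_{\ge0}$. For a real function $x$ on $\binom V2$, let $\|x\|_0$ be the number of its nonzero entries, and let $\|x\|_p^p=\sum_f|x(f)|^p$ for $0<p<\infty$.

\begin{definition}[Minmax ultrametric]\label{def:u}
For distinct $i,j\in V$, put
\[
u_d(i,j):=\min_P\ \max_{f\in P}d(f),
\]
where $P$ ranges over the paths from $i$ to $j$. A path attaining the minimum is \emph{$d$-optimal}.
\end{definition}

Fix any MST $T$ of $d$, that is, a spanning tree of least total weight. Ties are allowed, so this includes the tie-broken tree used by \citet{mazumder2026}. For a pair $f=\{i,j\}$, write $P_T(f)$ or $P_T(i,j)$ for the edge set of the path from $i$ to $j$ in $T$. Deleting a tree edge $e$ splits $V$ into two parts $A_e$ and $B_e$, which form the \emph{cut of $e$}. Let $\cR_e$ be the set of pairs with one point in each part. Thus $f\in\cR_e$ means the same as $e\in P_T(f)$.

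Let $\td$ be a second dissimilarity. The sets of \emph{edited} and of \emph{changed} pairs are
\[
F:=\{f:\td(f)\ne d(f)\},\qquad
C:=\bigl\{\{i,j\}:u_{\td}(i,j)\ne u_d(i,j)\bigr\}.
\]
The following notions are due to \citet{mazumder2026}.

\begin{definition}[Exposed cuts and scores]\label{def:exposed}
An edit $f\in F$ \emph{exposes} the tree edges in
\[
\Xi(f):=\bigl(\{f\}\cap E(T)\bigr)\cup\bigl\{e\in E(T):f\in\cR_e,\ \td(f)<d(e)\bigr\}.
\]
Its exposed region is $R(f):=\bigcup_{e\in\Xi(f)}\cR_e$, and its score is $\Su(f):=|R(f)|$. The tree-only envelopes are
\[
\bar S_T(f):=\Bigl|\bigcup_{e\in P_T(f)}\cR_e\Bigr|\quad\text{for }f\in\tbinom V2,
\qquad
\bar L_T:=\max_{f\in\binom V2}\bar S_T(f).
\]
\end{definition}

\section{Sparse Edits and Their Pairwise Effect}

We begin with the main result, which is Theorem~3.2 of \citet{mazumder2026}. It places no restriction on the number, size or sign of the edits.

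\begin{theorem}[Hamming--Lipschitz bound]\label{thm:main}
For all dissimilarities $d,\td$ on $V$ and every MST $T$ of $d$:
\begin{itemize}
\item[(i)] $C\subseteq\bigcup_{f\in F}R(f)$, and hence $\|u_d-u_{\td}\|_0\le\bigl|\bigcup_{f\in F}R(f)\bigr|$.
\item[(ii)] Each $f\in F$ satisfies $\Su(f)\le\bar S_T(f)\le\bar L_T\le\binom n2$, and
\[
\|u_d-u_{\td}\|_0\le\sum_{f\in F}\Su(f)\le\sum_{f\in F}\bar S_T(f)\le\bar L_T\,|F|=\bar L_T\,\|d-\td\|_0 .
\]
\end{itemize}
\end{theorem}

\textbf{Remark.} \emph{The two cases of the proof match the two terms of $\Xi$. An entry that rises has a raised edge on its tree path. An entry that falls has, on its new optimal path, a lowered edge that undercuts an edge of its tree path.}

The original argument reaches this result through a localization theorem (Theorem~3.1 there). We obtain that theorem afterwards. Its statement allows the declared edit set to contain pairs whose weights stay the same, so we write $F'$ for that set.

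\begin{corollary}[Localization]\label{cor:local}
Let $F\subseteq F'\subseteq\binom V2$. Let $\mathcal E$ consist of the tree edges $e$ such that $e\in F'$ or $\td(f)<d(e)$ for some $f\in F'\cap\cR_e$.
\begin{itemize}
\item[(i)] If $P_T(i,j)$ avoids $F'$, then $u_{\td}(i,j)\le u_d(i,j)$.
\item[(ii)] If $P_T(i,j)$ avoids $\mathcal E$, then $u_{\td}(i,j)=u_d(i,j)$.
\item[(iii)] If the components of $T-\mathcal E$ have $n_1,\dots,n_r$ vertices, then
\[
\|u_d-u_{\td}\|_0\le\Bigl|\bigcup_{e\in\mathcal E}\cR_e\Bigr|=\binom n2-\sum_{t=1}^r\binom{n_t}2 .
\]
\end{itemize}
\end{corollary}

The inequality that locates a change also traps it between the old and new weights of a single edit. This gives a quantitative form of the theorem.

\begin{corollary}[Magnitude and extent together]\label{cor:lp}
For each $\{i,j\}\in C$ there is an edit $g\in F$ such that $\{i,j\}\in R(g)$ and both $u_d(i,j)$ and $u_{\td}(i,j)$ lie in the closed interval with endpoints $d(g)$ and $\td(g)$. Consequently, for $0<p<\infty$,
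\begin{equation}\label{eq:lp}
\|u_d-u_{\td}\|_p^p\le\sum_{g\in F}\Su(g)\,|d(g)-\td(g)|^p\le\bar L_T\,\|d-\td\|_p^p .
\end{equation}
\end{corollary}

\textbf{Remark.} \emph{Letting $p\to0$ in \eqref{eq:lp} returns the Hamming bound. Taking $p$-th roots and letting $p\to\infty$ returns the classical bound $\|u_d-u_{\td}\|_\infty\le\|d-\td\|_\infty$.}

It remains to ask when the Hamming bound is attained. For $n\ge3$ and a tree edge $e$, let $w_e^+$ be the least value of $d$ on $\cR_e\setminus\{e\}$. Following \citet{mazumder2026}, call $e$ \emph{strictly cut-separated} if $w_e^+>d(e)$. Part~(ii) below is their result, included for completeness.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n\ge3$.
\begin{itemize}
\item[(i)] (Tree-edge edits) Let $e$ be strictly cut-separated. Some edit of $e$ alone changes $\Su(e)=|A_e||B_e|$ entries if and only if $d(g)<w_e^+$ for every $g\in E(T)$.
\item[(ii)] (Off-tree edits) There is an instance in which one off-tree edit $f$ changes $\Su(f)=\lfloor n^2/4\rfloor$ entries. Hence no Hamming--Lipschitz constant of order $o(n^2)$ is valid for all instances.
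\item[(iii)] (Best tree-only constant) Put $L_T^*:=\max_{e\in E(T)}|A_e||B_e|$. Then, for all $d$ with MST $T$ and all $\td$,
\[
\|u_d-u_{\td}\|_0\le L_T^*\,\|d-\td\|_0 .
\]
For every spanning tree $T$, this is the least constant with that property.
\end{itemize}
\end{theorem}

\textbf{Remark.} \emph{Theorem~3.3(i) of \citet{mazumder2026} asserts that strict cut separation alone suffices in part~(i). Its proof takes $u_d=d(e)$ on all of $\cR_e$, which fails if $T$ has an edge heavier than $e$. For a counterexample, take the points $0,1,3,7$ on the real line and $e=\{0,1\}$. Then $w_e^+=3>1=d(e)$, but the entry at $\{0,7\}\in\cR_e$ equals $4$ whatever weight $e$ is given. Their main theorem is not affected. As for part~(iii), we always have $L_T^*\le\bar L_T$; when $T$ is a path, the two constants are $\lfloor n^2/4\rfloor$ and $\binom n2$.}

\section{Conclusion}

The Hamming--Lipschitz stability of the subdominant ultrametric follows from comparing one tree edge with one edge across its cut. Starting from a changed entry removes the need for the bottleneck formula and for a separate localization theorem. It also identifies an edit that bounds the change, so the Hamming, $\ell_p$ and sup-norm estimates all come from the same inequality.

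\appendix

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i)} Let $\{i,j\}\in C$, and write $\{a,b\}=\{d,\td\}$ so that $u_a(i,j)<u_b(i,j)$. Let $e$ be a $b$-heaviest edge of $P_T(i,j)$. The cut of $e$ separates $i$ from $j$, so an $a$-optimal path from $i$ to $j$ contains an edge $f\in\cR_e$ (possibly $f=e$). By Definition~\ref{def:u},
\begin{equation}\label{eq:key}
a(f)\le u_a(i,j)<u_b(i,j)\le b(e).
\end{equation}
Also $d(e)\le d(f)$, because $T-e+f$ is a spanning tree and $T$ is minimum.
\begin{itemize}
\item If $a=d$, then $d(e)\le d(f)<\td(e)$, so $e\in F$ and $e\in\Xi(e)$.
\item If $a=\td$, then $\td(f)<d(e)\le d(f)$, so $f\in F$ and $e\in\Xi(f)$.
\end{itemize}
Since $\{i,j\}\in\cR_e$, this proves (i).

\emph{(ii)} Every $e\in\Xi(f)$ has $f\in\cR_e$, so $\Xi(f)\subseteq P_T(f)$. Hence $\Su(f)\le\bar S_T(f)\le\bar L_T\le\binom n2$. Now sum over $f\in F$, using $|C|\le\sum_{f\in F}|R(f)|$ from (i).
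\end{proof}

\section{Proofs of the Corollaries and of Sharpness}\label{app:rest}

\subsection{Proof of Corollary~\ref{cor:local}}

\begin{proof}
If $u_{\td}(i,j)>u_d(i,j)$, the case $a=d$ of Appendix~\ref{app:main} gives an edge of $F$ on $P_T(i,j)$. This proves (i). Since $\Xi(f)\subseteq\mathcal E$ for all $f\in F$, Theorem~\ref{thm:main} gives $C\subseteq\bigcup_{e\in\mathcal E}\cR_e$. The pairs outside this union are those whose tree paths avoid $\mathcal E$, that is, those inside one component of $T-\mathcal E$. This proves (ii) and (iii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lp}}

\begin{proof}
Keep the middle terms of \eqref{eq:key}. The two cases of Appendix~\ref{app:main} then give, respectively,
\[
d(e)\le u_d(i,j)<u_{\td}(i,j)\le\td(e)
\qquad\text{and}\qquad
\td(f)\le u_{\td}(i,j)<u_d(i,j)\le d(f).
\]
Take $g=e$ in the first case and $g=f$ in the second. In both, $\{i,j\}\in\cR_e\subseteq R(g)$. Thus an edit $g$ is chosen for at most $\Su(g)$ pairs, and each of them contributes at most $|d(g)-\td(g)|^p$ to $\|u_d-u_{\td}\|_p^p$. Together with $\Su(g)\le\bar L_T$, this gives \eqref{eq:lp}.
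\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
We reuse the exchange inequality of Appendix~\ref{app:main}: an edge of an MST weighs no more than any pair across its cut.

\emph{(i)} An edit of $e$ alone has $\Xi(e)=\{e\}$, so $C\subseteq\cR_e$ by Theorem~\ref{thm:main}. Suppose that all tree edges weigh less than $w_e^+$, and set $\td(e)=w_e^+$. For $\{i,j\}\in\cR_e$, the tree path gives $u_d(i,j)<w_e^+$. Every path from $i$ to $j$ meets $\cR_e$, so $u_{\td}(i,j)\ge w_e^+$. Hence $C=\cR_e$.

Conversely, suppose that a heaviest tree edge $g$ has $d(g)\ge w_e^+$. Then $g\ne e$. Choose $i,j$ whose tree path contains both $e$ and $g$, and choose $h\in\cR_e\setminus\{e\}$ with $d(h)=w_e^+$. Let $c$ be any dissimilarity that agrees with $d$ off $e$. The spanning tree $T-e+h$ shows that $u_c(i,j)\le d(g)$. Every path from $i$ to $j$ meets $\cR_g$, and $c=d\ge d(g)$ on $\cR_g$ because $e\notin\cR_g$. So $u_c(i,j)=d(g)$ for every value of $c(e)$, and the pair $\{i,j\}\in\cR_e$ never changes.

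\emph{(ii)} We use the two-cluster example of \citet{mazumder2026} with different weights. Split $V$ into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $d=1$ within the parts and $d=3$ between them. An MST has exactly one edge $e$ between the parts. Lower another such pair $f$ to $2$. Then $\Xi(f)=\{e\}$, and all $\lfloor n^2/4\rfloor$ entries in $\cR_e$ fall from $3$ to $2$. By Theorem~\ref{thm:main}, no other entry changes.

\emph{(iii)} We adapt the familiar fact that one edit alters an MST by at most one swap; see \citet{chin1978} for MST updating. Let $m:=\min(d,\td)$ entrywise, and let $S$ be an MST of $m$ that shares as many edges as possible with $T$.

Every edge $g\in E(S)\setminus F$ lies in $T$. Otherwise $P_T(g)$ contains an edge $e\notin E(S)$ that joins the two components of $S-g$, and $m(e)\le d(e)\le d(g)=m(g)$. Then $S-g+e$ is an MST of $m$ that shares more edges with $T$, a contradiction. Therefore the set $D:=E(T)\setminus(E(S)\setminus F)$ has $|E(S)\cap F|\le|F|$ elements.

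Now apply Theorem~\ref{thm:main} to $m$ and $S$, with either $d$ or $\td$ as the perturbed dissimilarity. All edits lie in $F$ and none lowers a weight. By the exchange inequality, the second term in the definition of $\Xi$ is then empty, so only edges of $F$ are exposed. Hence $u_d(i,j)=u_m(i,j)=u_{\td}(i,j)$ whenever the path from $i$ to $j$ in $S$ avoids $F$. A path in $T$ that avoids $D$ is such a path. Thus $C\subseteq\bigcup_{e\in D}\cR_e$, and $|C|\le L_T^*\,|F|$.

Finally, given any spanning tree $T$, let $d=1$ on $E(T)$ and $d=2$ elsewhere. Part~(i) applies to every tree edge, so a single edit can change $L_T^*$ entries.
\end{proof}

\end{document}
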